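# Online Generalized Eigen-Decomposition With and Without Feedback: Subcubic Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much arithmetic is needed to output accurate principal generalized eigenvectors of two $n\times n$ sample correlation matrices $(A,B)$ after every sample. For ill-conditioned matrices, published methods spend about $n^3$ operations on $n$ samples. Our answer has two parts. First, we give two randomized algorithms for constant $A$. If the samples do not depend on the outputs, $\tilde O(n^\omega)$ operations suffice, where $\omega\le2.38$ is a matrix multiplication exponent. This is the cost of a single batch solution. If each sample may depend on the earlier outputs, $\tilde O(n^{2.58})$ operations suffice. Second, under the *online matrix-vector hypothesis*, we prove that such feedback forces $n^{5/2-o(1)}$ operations. Under the same hypothesis, $n^{3-o(1)}$ operations are needed when both matrices receive samples, even without feedback. The separation caused by feedback also holds for least squares and for the smallest singular vector. These bounds assume exact real arithmetic, a fixed number of eigenvectors, a fixed relative error in the Rayleigh quotients, and polynomially bounded matrices and inverses.

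## 1. INTRODUCTION

This paper connects online generalized eigen-decomposition, fast matrix multiplication, and feedback from the outputs of an algorithm to its data. In the first part, we show that a small random subspace retains nearly optimal eigenvectors while new samples arrive, and we derive two algorithms from this fact. In the second part, we obtain lower bounds by using an eigenvector algorithm to multiply a matrix by vectors that arrive online.

### 1.1 ONLINE AND BATCH SOLUTIONS

The problem $A\Phi=B\Phi\Lambda$ underlies linear discriminant analysis (LDA) and interference cancellation. Chatterjee and Roychowdhury (1996) sought estimates of $\Phi$ that are available after every sample, are accurate after few samples, and avoid repeated batch computation. Their learning rules use running averages, cost order $n^2$ per sample, and are analyzed only asymptotically. Later rules such as Gen-Oja (Bhatia *et al.*, 2018) cost $O(n)$ per sample and converge globally. They assume independent samples, however, and their sample bounds depend polynomially on the conditioning of $B$. Strong interference makes $B$ ill-conditioned.

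We require batch accuracy at every step, with no statistical assumption. Symmetric matrices $A_0,B_0$ are given. For $t=1,\dots,T$, vectors $x_t,y_t\in\mathbb R^n$ arrive, and

$$A_t=A_{t-1}+x_tx_t^T,\qquad B_t=B_{t-1}+y_ty_t^T. \tag{1}$$

The eigenvalues of all these matrices lie in $[1/\kappa,\kappa]$. For a subspace $U$, let

$$\mu_i(U,t)=\min_{V\subseteq U,\ \dim V=i}\ \max_{0\ne w\in V}\frac{w^TB_tw}{w^TA_tw}. \tag{2}$$

Then $\mu_i(t):=\mu_i(\mathbb R^n,t)$ is the reciprocal of the $i^{th}$ largest generalized eigenvalue. We identify a matrix with its column span. For $0<\epsilon\le1$, an $n\times p$ matrix $W$ of rank $p$ is an *$\epsilon$-solution* at time $t$ if

$$\mu_i(W,t)\le(1+\epsilon)\mu_i(t),\qquad i=1,\dots,p. \tag{3}$$

An algorithm must output $W$ explicitly before the next sample arrives. It has *cost* $\mathcal C$ if, with probability at least $1-n^{-2}$, every output is an $\epsilon$-solution and at most $\mathcal C$ operations are used, including initialization. The operations are exact real arithmetic, square roots, comparisons, and uniform or Gaussian random draws. We do not analyze rounding errors.

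Fix any $\omega\in(2,2.38]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations (Coppersmith and Winograd, 1990). The notation $\tilde O$ hides a polynomial in $p$, $1/\epsilon$ and $\log(nT\kappa)$, whose degree depends on $\omega$.

Updating $B_t^{-1}$ and running subspace iteration costs $\tilde O(n^2)$ per sample. Online row sampling (Cohen *et al.*, 2016) reduces a long sequence, fixed in advance, to $\tilde O(n)$ significant samples. For least squares, where $A$ is constant and of rank one, Jiang *et al.* (2023) use it to obtain cost $\tilde O(Tn+n^3)$. Sampling is the better tool for very long sequences, but it does not help when $T=O(n)$. In that regime, the best published bound known to us is $\tilde O(n^3)$, while one batch solution costs $\tilde O(n^\omega)$.

### 1.2 FEEDBACK AND ONLINE MATRIX-VECTOR MULTIPLICATION

We call a sequence *fixed* if it is chosen in advance, and *reactive* if each sample may depend on the earlier outputs. These are the oblivious and adaptive adversaries of the theory of dynamic algorithms. A jammer that observes the weights of a receiver produces a reactive sequence.

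Whether reactive inputs require more computation is a central question in that theory. Conditional separations are known for artificial problems (Beimel *et al.*, 2022) and for some graph problems (Bernstein *et al.*, 2026). For least squares, the bound of Jiang *et al.* becomes $\tilde O(Tn+n^5)$ on reactive sequences, and their lower bounds require either deletions or inverse-polynomial error.

Adil and Saranurak (2024) proposed eigenvectors as a natural candidate for a separation. They maintain the top eigenvector of a decreasing matrix in nearly linear time on fixed sequences. For reactive sequences, they prove conditional hardness when the outputs have an additional spectral property. Their error is measured against the norm of the matrix, so their algorithm attains (3) only at a cost polynomial in $\kappa$. We prove a separation for criterion (3) with no further condition on the outputs. We do not settle their version of the question.

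Our lower bounds use the *online matrix-vector (OMv) hypothesis* of Henzinger *et al.* (2015). A matrix $M\in\{0,1\}^{m\times m}$ is given, and $m$ Boolean vectors are revealed one at a time. Each Boolean product must be output before the next vector is revealed. The hypothesis states that for no $\gamma>0$ can this be done in $O(m^{3-\gamma})$ operations with error probability at most $1/3$. We assume it in the arithmetic model used for our algorithms.

The following table summarizes the results for $T=n$, constant $p$ and $\epsilon$, and polynomial $\kappa$. The lower bounds are proved for $p=1$, $\epsilon=1$ and $\kappa=n^{30}$.

| Samples | Upper bound | Lower bound under OMv |
|---|---|---|
| $A$ constant, fixed sequence | $\tilde O(n^\omega)$ (Theorem 1) | none claimed |
| $A$ constant, reactive sequence | $\tilde O(n^{\min\{2.58,\,(\omega+3)/2\}})$ (Theorem 2) | $n^{5/2-o(1)}$ (Theorem 3) |
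| Both matrices change, fixed or reactive | $\tilde O(n^3)$ (standard) | $n^{3-o(1)}$ (Theorem 4) |

Under the hypothesis, the three rows therefore have polynomially different costs. A gap remains within the second row, and it closes if $\omega$ can be taken arbitrarily near 2.

## 2. RANDOM SUBSPACES AND ONLINE ALGORITHMS

In this section, $A_t=A$ is constant. Given a positive definite pencil $(\hat A,\hat B)$ and a square matrix $C$ with $CC^T=\hat B^{-1}$, both algorithms use a subspace of the form

$$S=\big[\,(\hat B^{-1}\hat A)^\ell CG_1,\ \ CG_2\,\big], \tag{4}$$

where $G_1$ and $G_2$ are random. The first block captures the present principal eigenvectors. The second block supplies the corrections that later samples will require.

The first block is randomized subspace iteration (Halko *et al.*, 2011). The second resembles the ensemble of an ensemble Kalman filter (Evensen, 1994). Postponing updates so that they can be multiplied in batches is an idea from dynamic matrix inversion (Sankowski, 2004; van den Brand *et al.*, 2019).

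Each algorithm has parameters $\delta$ and $K$, and $\ell$ is the least integer with

$$(1+\delta)^{2\ell}\ge16K^2/\delta. \tag{5}$$

Let $h=\lceil c_0\,p\log(2nT)\rceil$ for a large absolute constant $c_0$. If $n<h^2$, a direct solution costs $\tilde O(1)$ per sample, so we assume $n\ge h^2$.

### 2.1 A MULTI-LAYER ALGORITHM FOR FIXED SEQUENCES

We keep nested subspaces $\mathbb R^n=U_0\supseteq U_1\supseteq\dots\supseteq U_L$. They form a linear network whose narrow layers are rebuilt more often than its wide layers. Set

$$\delta=\frac{\epsilon}{12\log_2n},\qquad R=\big\lceil(1200p/\delta^2)^{1/(\omega-2)}\big\rceil,\qquad K=72R.$$

Let $L$ be the largest integer with $2hR^{L-1}\le n$. Put $r_j=R^{L-j}$ and $k_j=hr_j$.

Layer $j\ge1$ stores a basis $P_j\in\mathbb R^{n\times2k_j}$ of $U_j$, and $P_0=I$. Each layer also stores its reduced pencil $(P_j^TAP_j,\ P_j^TB_tP_j)$, which is brought up to date only when the layer is tested. To *build* layer $j$, form (4) from the current reduced pencil of layer $j-1$, using fresh standard Gaussian matrices $G_1,G_2$ with $k_j$ columns each. Then set $P_j=P_{j-1}S$. This matrix has full column rank with probability one.

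Time is divided into phases. A phase that starts at $t_0$ computes thresholds $\theta_i$ with $\mu_i(t_0)\le\theta_i\le(1+\delta)\mu_i(t_0)$. Layer $j$ *passes* at time $t$ if

$$\mu_i(U_j,t)\le(1+\delta)^{3j+1}\theta_i,\qquad i=1,\dots,p. \tag{6}$$

**Algorithm 1.** At $t=0$, start a phase, build layers $1,\dots,L$, and perform step 4. At each later time $t$:

1. For $j=L,L-1,\dots,1$, discard layer $j$ if $r_j$ divides $t$. Otherwise test it, and discard it if it fails (6). Stop at the first layer that is kept.
2. If layer 1 was discarded, test layer 0. If it fails, start a new phase.
3. Build the discarded layers again, in increasing order.
4. Solve the reduced pencil of layer $L$, and output $W\subseteq U_L$ with $\mu_i(W,t)\le(1+\delta)\mu_i(U_L,t)$ for $i\le p$.

### 2.2 AN ALGORITHM FOR REACTIVE SEQUENCES

The outputs of Algorithm 1 reveal information about its subspaces. Against a reactive sequence, we therefore choose $G_2$ only after the sample has arrived. To make this cheap, we select its columns from a stored pool.

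Choose an integer $1\le r\le\sqrt n$. Set $k=hr$, $\delta=\epsilon/16$ and $K=7200n/k$. Draw one standard Gaussian matrix $\Gamma\in\mathbb R^{n\times100n}$. Time is divided into epochs. At the start $t_0$ of an epoch, compute a square $C$ with $CC^T=B_{t_0}^{-1}$, together with

$$\Omega=C\Gamma,\qquad P=(B_{t_0}^{-1}A)^\ell CG_1, \tag{7}$$

where $G_1\in\mathbb R^{n\times k}$ is a fresh Gaussian matrix. Store also the products of $A$ and $B_{t_0}$ with $\Omega$ and $P$. To *draw* a subspace $U$, keep each column of $\Omega$ independently with probability $k/(100n)$, and adjoin the columns of $P$.

**Algorithm 2.** The first epoch starts at $t=0$.

1. At the start $t_0$ of an epoch, compute (7), draw $U$, and find $\theta_i$ with $\mu_i(U,t_0)\le\theta_i\le(1+\delta)\mu_i(U,t_0)$.
2. At each later time $t$, draw a new $U$. If $t=t_0+r$, or if $\mu_i(U,t)>(1+\delta)^3\theta_i$ for some $i\le p$, start a new epoch at $t$.
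3. At every time, output $W$ in the latest $U$ with $\mu_i(W,t)\le(1+\delta)\mu_i(U,t)$ for $i\le p$.

Both algorithms also obtain $W^TAW$ and $W^TB_tW$. Diagonalizing this $p\times p$ pencil gives the individual eigenvector estimates in order.

## 3. ACCURACY AND COST PROOFS FOR ALGORITHMS 1 AND 2

The proof has three steps: (1) showing that a random subspace can match a few linear measurements of any vector; (2) showing that (4) stays accurate until the true eigenvalues move; and (3) charging each rebuild to this movement or to elapsed time. We use the following assumptions.

**Assumption (A1).** $\kappa^{-1}I\preceq A_t,B_t\preceq\kappa I$ for $0\le t\le T$, where $T$ and $\kappa\ge2$ are known.

**Assumption (A2).** $A_t=A$ for all $t$.

**Assumption (A3).** The sequence of samples is fixed in advance.

We also use three standard facts.

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ are at least $\sqrt a-\sqrt b-\tau$ and at most $\sqrt a+\sqrt b+\tau$. Each bound fails with probability at most $e^{-\tau^2/2}$ (Davidson and Szarek, 2001).

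**(F2)** Suppose independent positive semidefinite $q\times q$ matrices have norms at most $\rho$, and their expected sum is $\succeq\sigma I$. Then their sum is $\succeq(\sigma/2)I$, except with probability $qe^{-\sigma/(8\rho)}$ (Tropp, 2012).

**(F3)** In dimension $d$, inverses and Cholesky factors cost $O(d^\omega)$ (Bunch and Hopcroft, 1974), and characteristic polynomials cost $O(d^\omega\log d)$ (Keller-Gehrig, 1985). Classical methods find a $\delta$-solution of a reduced pencil in $\tilde O(d^3)$ operations (Golub and Van Loan, 2013).

The inequality $\mu_i\le\theta$ holds exactly when $B-\theta A$ has at least $i$ nonpositive eigenvalues. Descartes' rule of signs reads this number from the characteristic polynomial. Thus the tests above, and the computation of thresholds by bisection, cost $\tilde O(d^\omega)$.

Write $\|w\|_B^2=w^TBw$. A subspace $Z$ *$K$-interpolates* a matrix $F$ if, for every vector $b$, there is $z\in Z$ with

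$$F^Tz=F^Tb,\qquad\|z\|_B^2\le K\|b\|_B^2.$$

We always take the interpolant of least $B$-norm, which is linear in $b$.

**Lemma 1.** *Let $C$ be $d\times d$ with $CC^T=B^{-1}$, and let $F$ have at most $q$ columns, where $16q\le k\le d$.*

*(a) If $G$ is a $d\times k$ standard Gaussian matrix, then $CG$ $(36d/k)$-interpolates $F$, except with probability $2e^{-k/32}$.*

*(b) Let $d=n$. Except with probability $2e^{-6n}$, the matrix $\Gamma$ has the following property for all such $B$, $C$ and $F$. If $G$ keeps each column of $\Gamma$ independently with probability $k/(100n)$, then $CG$ $(7200n/k)$-interpolates $F$, except with probability $qe^{-k/(28800q)}$.*

**Proof.** Let $Q$ be an orthonormal basis of the range of $C^TF$. Note that $\|Cx\|_B=\|x\|$. For $b=Cx$, take $z=CG(Q^TG)^+Q^Tx$. If $Q^TGG^TQ\succeq\sigma I$ with $\sigma>0$, this is an interpolant with $K=\|G\|^2/\sigma$.

For (a), apply (F1) with $\tau=\sqrt k/4$. It gives $\|G\|^2\le9d$ and $\sigma=k/4$.

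For (b), apply (F1) with $\tau=5\sqrt n$, and take a union bound over the $\binom{100n}{n}\le e^{6n}$ sets of $n$ columns. Except with probability $2e^{-6n}$, we have $\|\Gamma\|^2\le400n$, and every $\Gamma'$ obtained by deleting at most $n$ columns satisfies $\Gamma'\Gamma'^T\succeq(100n/9)I$. This is the erasure robustness of Gaussian frames (Fickus and Mixon, 2012).

Now fix any $Q$. Since $\|Q^T\Gamma\|_F^2\le400nq$, at most $n$ columns $g$ have $\|Q^Tg\|^2>400q$. Apply (F2) to the sampled matrices $Q^Tgg^TQ$ of the remaining columns. Their expected sum is $\succeq(k/9)I$, so $\sigma=k/18$ with the stated probability. Finally, $\|G\|^2\le400n$. ∎

The next lemma is deterministic, and is the main step of the analysis.

**Lemma 2.** *Let $A,B$ be $d\times d$ and positive definite. Let $B'=B+YY^T$, where $Y$ has at most $r$ columns and $q=p+r\le d$. Let $\mu_i,\phi_i$ and $\mu_i',v_i$ be the reciprocal eigenvalues, in increasing order, and the eigenvectors of $(A,B)$ and $(A,B')$ respectively. Put $V=[v_1\dots v_p]$. Suppose that $Z_1$ $K$-interpolates $B[\phi_1\dots\phi_q]$ and that $Z_2$ $K$-interpolates $[Y,AV]$. Let $K\ge1$, $0<\delta\le1$, and let $\ell$ satisfy (5). If*

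$$\sum_{i\le p}\log(\mu_i'/\mu_i)\le\frac{\delta^2}{32K}, \tag{8}$$

*then the values (2) of the pencil $(A,B')$ on $U=(B^{-1}A)^\ell Z_1+Z_2$ satisfy $\mu_i'(U)\le(1+\delta)^3\mu_i$ for all $i\le p$.*

**Proof.** Take the $\phi_l$ to be $B$-orthonormal and the $v_j$ to be $A$-orthonormal. Put

$$D=\sum_{i\le p}(\mu_i'/\mu_i-1),\qquad\xi=K(1+\delta)^{-2\ell}.$$

The terms of $D$ are nonnegative, so $1+D\le\prod_{i\le p}\mu_i'/\mu_i$. Hence (8) gives $D\le\delta^2/(16K)$. Also, (5) gives $\xi\le\delta/(16K)$.

Let $a\in\operatorname{span}(\phi_1,\dots,\phi_m)$ with $m\le q$. Interpolate $(A^{-1}B)^\ell a$ by $z\in Z_1$, and put $\tilde a=(B^{-1}A)^\ell z\in U$. In the basis $\{\phi_l\}$, the vectors $\tilde a$ and $a$ have the same first $q$ coordinates. Moreover, $\tilde a_l=\mu_l^{-\ell}z_l$ and $\|z\|_B^2\le K\mu_m^{2\ell}\|a\|_B^2$. Therefore

$$\sum_{l:\ \mu_l\ge(1+\delta)\mu_m}\tilde a_l^2\le\xi\|a\|_B^2. \tag{9}$$

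Fix $i\le p$. There are two cases.

*Case 1: $\mu_q\le(1+\delta)^2\mu_i$.* Take $m=q$ and $\theta=(1+\delta)\mu_q$. By (9),

$$\tilde a^T(B-\theta A)\tilde a=\sum_l\tilde a_l^2(1-\theta/\mu_l)\le(-\delta+\xi)\|a\|_B^2\le0.$$

The vectors $\tilde a$ form a $q$-dimensional subspace of $U$. Its intersection with the kernel of $Y^T$ has dimension at least $p$, and the forms $B'$ and $B$ agree there. Hence $\mu_i'(U)\le\theta\le(1+\delta)^3\mu_i$.

*Case 2: $\mu_q>(1+\delta)^2\mu_i$.* Let $m$ be the number of indices with $\mu_l\le(1+\delta)\mu_i$, so that $i\le m<q$. Define

$$\rho_l=\sum_{j\le i}\frac{(v_j^TA\phi_l)^2}{\phi_l^TA\phi_l}.$$

Then $0\le\rho_l\le1$ and $\sum_l\rho_l=i$. Also, $\sum_{j\le i}\mu_j'\ge\sum_{j\le i}v_j^TBv_j=\sum_l\mu_l\rho_l$. It follows that

$$\mu_iD\ \ge\ \sum_{j\le i}(\mu_j'-\mu_j)\ \ge\ \sum_{l\le i}(\mu_i-\mu_l)(1-\rho_l)+\sum_{l>i}(\mu_l-\mu_i)\rho_l\ \ge\ \frac\delta2\sum_{l>m}\mu_l\rho_l. \tag{10}$$

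Let $v\in\operatorname{span}(v_1,\dots,v_i)$ with $\|v\|_A=1$. Write $v=a+b$, where $a$ consists of the first $m$ coordinates of $v$. By (10) and the Cauchy-Schwarz inequality, $\|b\|_B^2\le2D\mu_i/\delta$.

We have $\|a\|_B^2\le2\mu_i$, and $\mu_l>(1+\delta)\mu_m$ for all $l>q$. So (9) gives $\|\tilde a-a\|_B^2\le2\xi\mu_i$. Thus $g=v-\tilde a$ satisfies

$$\|g\|_B^2\le4(D/\delta+\xi)\mu_i\le\frac{\delta\mu_i}{2K}.$$

Interpolate $g$ by $z'\in Z_2$, and put $e=z'-g$. Then $u=\tilde a+z'=v+e$ lies in $U$, and

$$Y^Te=0,\qquad V^TAe=0,\qquad\|e\|_B^2\le4K\|g\|_B^2\le2\delta\mu_i.$$

Since $B'v_j=\mu_j'Av_j$, the vector $e$ is orthogonal to $v$ for both $A$ and $B'$. Therefore $\|u\|_A\ge1$, and

$$\|u\|_{B'}^2=\|v\|_{B'}^2+\|e\|_B^2\le(1+D+2\delta)\mu_i\le(1+\delta)^3\mu_i.$$

The map $v\mapsto u$ is linear and injective. Its image is an $i$-dimensional subspace of $U$, and (2) gives the claim. ∎

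**Theorem 1.** *Let A1-A3 hold. Then Algorithm 1 has cost $\tilde O\big((n+T)n^{\omega-1}\big)$.*

**Proof.** *The random events.* Consider a build of layer $j$ at time $t_1$, and condition on everything before it. Call the current copy of layer $j-1$ its parent. The dimension of the parent lies between $2k_j$ and $2Rk_j$.

For each $t\le T$ with $t_1\le t<t_1+r_j$, we shall use Lemma 2 for the parent's reduced pencil, with $r=r_j$ and $Y=P_{j-1}^T[y_{t_1+1}\dots y_t]$. By A3, the matrices to be interpolated do not depend on the new Gaussian draws. Lemma 1(a) therefore applies with $K=72R$. There are at most $L(T+1)$ builds. By the choice of $h$, all the interpolation events hold with probability at least $1-n^{-2}$. We assume that they do.

*Accuracy.* Lemma 2 with $Y=0$ shows that a new layer passes (6) whenever its parent does. Step 3 begins from a passing layer, so every layer passes when it is built. Since $r_L=1$, layer $L$ is built at every time.

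The numbers $\mu_i(t)$ are nondecreasing in $t$, so $\theta_i\le(1+\delta)\mu_i(t)$ throughout a phase. Since $L\le\log_2n$,

$$\mu_i(W,t)\le(1+\delta)^{3L+3}\mu_i(t)\le e^{\epsilon/2}\mu_i(t)\le(1+\epsilon)\mu_i(t).$$

*Number of builds.* Let $N_j$ count the builds of layer $j$, and let $N_0$ count the phases. We regard each phase as a new copy of layer 0. A phase ends only after some $\mu_i(t)$ has grown by a factor $1+\delta$. Since $\mu_i(t)\in[\kappa^{-2},\kappa^2]$, we have $N_0=\tilde O(1)$.

Fix a parent $U_{j-1}$, and put $\Psi(t)=\sum_{i\le p}\log\mu_i(U_{j-1},t)$. This function is nondecreasing. The parent lives within one phase, and it passes (6) whenever one of its children is built. At those times, each $\mu_i(U_{j-1},t)$ lies between $\theta_i/(1+\delta)$ and $(1+\delta)^{3L+1}\theta_i$. So $\Psi$ varies by at most $p/2$ over those times.

Suppose that a child built at $t_1$ fails (6) at $t_2$. Then $t_2<t_1+r_j$, and for some $i$,

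$$\mu_i(U_j,t_2)>(1+\delta)^3\mu_i(U_{j-1},t_1).$$

By Lemma 2, $\Psi(t_2)-\Psi(t_1)>\delta^2/(2304R)$. Unless this child is the last one of its parent, another is built at $t_2$. Thus the failed children and the last child together number at most

$$1152pR/\delta^2+1\le R^{\omega-1}.$$

Every other copy of layer $j$ is discarded at a multiple of $r_j$. Hence $N_j\le T/r_j+R^{\omega-1}N_{j-1}$, that is,

$$N_jr_j^{\omega-1}\le Tr_j^{\omega-2}+N_{j-1}r_{j-1}^{\omega-1}.$$

Since $r_0\le Rn$ and $r_j\le n$ for $j\ge1$, induction gives

$$N_jr_j^{\omega-1}\le LTn^{\omega-2}+N_0(Rn)^{\omega-1}. \tag{11}$$

*Operations.* Layer $j-1$ is tested only when layer $j$ is about to be rebuilt. Charge that test, and any new thresholds, to the build. If $j\ge2$, the parent has fewer than $r_{j-1}$ pending samples. Cut all products into square blocks of the parent's dimension. By (F3), updating the parent, testing it and building the child then cost $\tilde O(nr_j^{\omega-1})$.

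The same bound holds for $j=1$, apart from $O(Tn^{\omega-1})$ operations in total for accumulating $B_t$ in batches. Step 4 costs $\tilde O(n)$ per sample. Multiplying (11) by $n$ and summing over $j$ proves the theorem. ∎

Let $\mathrm{MM}(a,b,c)$ bound the cost of a matrix product whose three dimensions are $a,b,c$ in any order.

**Theorem 2.** *Let A1 and A2 hold, and allow the sequence to be reactive. Then Algorithm 2 has cost*

$$\tilde O\Big(n^\omega+T\cdot\mathrm{MM}(r,r,n)+\frac{n+T}{r}\,\mathrm{MM}(r,n,n)\Big). \tag{12}$$

*This is $\tilde O\big((n+T)n^{(\omega+1)/2}\big)$ for $r=\lfloor\sqrt n\rfloor$, and $\tilde O\big((n+T)n^{1.58}\big)$ for $r=\lfloor n^{0.45}\rfloor$.*

**Proof.** The property of $\Gamma$ in Lemma 1(b) holds for all pencils at once. The matrix $G_1$ is drawn after $B_{t_0}$ is determined, and each selection of columns is made after the current sample is determined. Lemma 1 therefore applies conditionally on the past, with $q=p+r$. By the choice of $h$ and a Chernoff bound, with probability at least $1-n^{-2}$ every required interpolation holds and every selection has at most $2k$ columns.

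Lemma 2 with $Y=0$ gives $\mu_i(t_0)\le\theta_i\le(1+\delta)^4\mu_i(t_0)$. Every output thus satisfies $\mu_i(W,t)\le(1+\delta)^8\mu_i(t)\le(1+\epsilon)\mu_i(t)$.

If an epoch ends through a failed test, Lemma 2 shows that $\sum_{i\le p}\log\mu_i(t)$ has grown by more than $\delta^2/(32K)$ during that epoch. Its total growth is at most $4p\log\kappa$. Hence there are $\tilde O((n+T)/r)$ epochs.

Initialization costs $\tilde O(n^\omega)$. At the end of an epoch with samples $Y$, put $E=C^TY$, and let $Q$ be an orthonormal basis of the range of $E$. Choose a square $X$ with $XX^T=(I+Q^TEE^TQ)^{-1}$. Then

$$C_{\rm new}=C\big(I+Q(X-I)Q^T\big)$$

satisfies $C_{\rm new}C_{\rm new}^T=(B_{t_0}+YY^T)^{-1}$. Both $B$ and $C$ thus change by factored matrices of rank at most $r$. So $\Omega$, $A\Omega$ and $B\Omega$ can be updated with a constant number of products of dimensions $r,n,n$. Computing $P$ and its two products takes $\tilde O(1)$ more.

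Within an epoch, the reduced pencil on $U$ is formed from the stored products and the at most $r$ recent samples. This takes $\tilde O(\mathrm{MM}(r,r,n))$ operations. Removing dependent columns, testing and solving take $\tilde O(r^3)\le\tilde O(nr)$. This proves (12).

Square blocks give $\mathrm{MM}(r,r,n)=O(nr^{\omega-1})$ and $\mathrm{MM}(r,n,n)=O(n^2r^{\omega-2})$, which yield the first specialization. For the second, use $\mathrm{MM}(n^{0.45},n,n)=O(n^{2.03})$ and $\mathrm{MM}(r,r,r^2)=O(r^{3.26})$ (Le Gall and Urrutia, 2018). The latter gives $\mathrm{MM}(r,r,n)=O(nr^{1.26})=O(n^{1.57})$. ∎

If $A_t$ changes as well, take $r=1$ and start an epoch at every sample. This recovers the standard cost $\tilde O(n^\omega+Tn^2)$.

## 4. LOWER BOUND PROOFS

We first reduce OMv to a weak form of matrix-vector multiplication, and then implement this weak form with an eigenvector algorithm in two ways. Iterative refinement was used in OMv reductions by Jiang *et al.* (2023). Their constant-error reduction deletes each query after use. Here no sample can be deleted.

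Fix $M\in\{0,1\}^{m\times m}$ with $m$ large. A *request* is a unit vector $v\in\mathbb R^m$. An *answer* is a pair $(\hat v,\hat z)$ with

$$\|v-\hat v\|\le5/6,\qquad\|\hat z-M\hat v\|\le m^{-8}. \tag{13}$$

A *server of capacity $s$* is given $M$ and $M^TM$, and answers up to $s$ requests in turn. After each answer, it may name one vector $q$. It receives the exact product $Mq$ free of charge before its next request.

**Lemma 3.** *Let $0<\gamma<1$ and $s\le m^{1-\gamma}$. Suppose that on every fixed sequence of requests, a server of capacity $s$ is correct and uses $O(sm^{2-\gamma})$ operations, with probability at least $1-m^{-2}$. Then the OMv hypothesis is false.*

**Proof.** Use $J=O(\log m)$ stages, where $(5/6)^J\le m^{-3}$. For each Boolean input $v$, start with the residual $\rho=v$ and the result 0. Each stage requests $\rho/\|\rho\|$, adds $\|\rho\|\hat z$ to the result, and replaces $\rho$ by $\rho-\|\rho\|\hat v$. We stop early if $\rho=0$.

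Since $\|M\|\le m$ and $\|v\|\le\sqrt m$, the result differs from $Mv$ by at most $m^{-3/2}+6m^{-15/2}<1/2$. Comparing its entries with $1/2$ gives the Boolean product.

Each stage uses $b=\lceil m^\gamma\rceil$ independent servers in rotation, and replaces a server when its capacity is exhausted. After every $b$ inputs, it computes the products for all its named vectors in one batch, in $O(m^2b^{\omega-2})$ operations. Thus each server receives its product before it is used again.

A stage needs $O(m/s+b)=O(m/s)$ servers. The total number of operations is

$$O\big(m^\omega+Jm^{3-\gamma}+Jm^3b^{\omega-3}\big)=m^{3-\Omega(1)}.$$

The requests of a stage depend only on the input and on earlier stages. They are therefore independent of that stage's random choices. A union bound over $O(m\log m)$ servers bounds the failure probability by $o(1)$. ∎

Both servers below use the weight $H=m^{10}$ and the quadratic form

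$$\mathcal Q(u,z)=\|u\|^2+H^2\|z-Mu\|^2,\qquad u,z\in\mathbb R^m.$$

Since $\|u\|^2+\|z\|^2\le(m^2+2)\mathcal Q(u,z)$, for large $m$ we have

$$m^{-3}\big(\|u\|^2+\|z\|^2\big)\le\mathcal Q(u,z)/100. \tag{14}$$

The first server moves the optimum by a small step in the requested direction. A single approximate output cannot reveal so small a step. The server therefore feeds each error back as a new sample, which forces the next error to be nearly orthogonal to it and costs nothing at the intended optimum. Averaging the outputs then reveals the step.

**Theorem 3.** *Assume the OMv hypothesis. Let $p=1$, $\epsilon=1$, $T=n$ and $\kappa=n^{30}$. For no $\gamma>0$ is there an algorithm of cost $O(n^{5/2-\gamma})$ on all reactive sequences satisfying A1 and A2. This holds even for $A=I$.*

**Proof.** Suppose that an algorithm has cost $O(n^{5/2-2\gamma})$, where we may take $\gamma<1/4$. Put $n=2m+1$, $s=\lfloor m^{1/2-\gamma}\rfloor$ and $\beta=s^{-1/2}$. For $w=(u,z,\tau)$, define

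$$w^TAw=\tau^2+m^{-3}\big(\|u\|^2+\|z\|^2\big),\qquad w^TB_0w=\tau^2+\mathcal Q(u,z).$$

*The server.* It runs one copy of the algorithm. It keeps a reference point $u^*$, initially zero, and the product $Mu^*$. It also keeps a matrix $F$ with unit columns, a vector $c$, and an approximation $N$ of $MF$. These three are initially empty.

To *impose* a unit vector $f$, it appends $f$ to $F$, appends $f^Tu^*$ to $c$, and supplies the sample $y=H(f,0,-f^Tu^*)$. Thus

$$w^TB_tw=\tau^2+\mathcal Q(u,z)+H^2\|F^Tu-\tau c\|^2. \tag{15}$$

On a request $v$, it proceeds as follows.

1. Compute $a=(2I-F^TF)F^Tv$, $v_0=Fa$ and $z_0=Na$. Put $v'=v-v_0=(I-FF^T)^2v$. If $\|v'\|\le1/2$, answer $(v_0,z_0)$ and stop.
2. Put $q=v'/\|v'\|$ and $u^\circ=u^*$. Replace $u^*$ by $u^\circ+\beta q$, and then impose $q$.
3. Repeat the following at most $200s$ times. Read the current output, scale it to $(u,z,1)$, and put $e=u-u^*$. If $\|e\|\le\beta/2$, set $(\bar u,\bar z)=(u,z)$ and leave the loop. Otherwise impose $e/\|e\|$. If the loop is never left early, let $(\bar u,\bar z)$ be the mean of the $200s$ pairs read.
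4. Answer
$$\hat v=v_0+\|v'\|\frac{\bar u-u^\circ}{\beta},\qquad\hat z=z_0+\|v'\|\frac{\bar z-Mu^\circ}{\beta}.$$
5. Name $q$. On receiving $Mq$, update $Mu^*$. Append to $N$ the column $Mq$, and the column $(z-Mu^*)/\|e\|$ for each vector imposed in step 3.

At most $s(200s+1)\le m$ samples are supplied. Each has squared norm at most $H^2(1+s)$, so A1 holds with $\kappa=n^{23}$. We analyze the event that all outputs are 1-solutions.

*Invariants.* We show by induction that

$$|f_i^Tf_j|\le m^{-9}\ \ (i\ne j),\qquad\|u^*\|^2\le2,\qquad\|F^Tu^*-c\|\le1/H, \tag{16}$$

where the $f_i$ are the columns of $F$. The first bound implies $\|F^TF-I\|\le m^{-8}$. In step 1, it follows that $\|a\|\le2$ and $\|v'\|\le1$.

In step 2, $F^Tv'=(I-F^TF)^2F^Tv$. So $\|F^Tq\|\le4m^{-16}$ before $q$ is appended, and the first bound is preserved. The point $u^*$ is $\beta$ times a sum of at most $s$ distinct columns of $F$, which gives the second bound. Each change of $u^*$ moves $F^Tu^*-c$ by at most $4m^{-16}$, and imposing a vector appends a zero entry to it. There are at most $s$ changes, which gives the third bound.

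In step 3, the vector $(u^*,Mu^*,1)$ has value at most 4 in (15). Hence the output $w$ satisfies $w^TAw\ge w^TB_tw/8$. By (14), $\tau^2\ge w^TB_tw/9$. So the output can be scaled to $\tau=1$, and then

$$\|u\|\le3,\qquad\|z-Mu\|\le3/H,\qquad\|F^Tu-c\|\le3/H. \tag{17}$$

Thus $\|e\|\le5$ and $\|F^Te\|\le4/H$. If $f=e/\|e\|$ is imposed, then $\|F^Tf\|\le8/(H\beta)\le m^{-9}$ before it is appended. This completes the induction.

*The answers.* By (17), each column of $N-MF$ has norm at most $6/(H\beta)\le m^{-9}$. Hence $\|z_0-Mv_0\|\le2m^{-17/2}$, and an answer given in step 1 satisfies (13).

If the loop is not left early, its errors $e$ are multiples of distinct columns of $F$. Then

$$\|\bar u-u^*\|^2\le(1+m^{-8})\frac{25}{200s}\le\frac{\beta^2}{4}.$$

The bound $\|\bar u-u^*\|\le\beta/2$ also holds after an early exit. Since $v-\hat v=\|v'\|(u^*-\bar u)/\beta$, we obtain $\|v-\hat v\|\le1/2$. Moreover,

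$$\|\hat z-M\hat v\|\le2m^{-17/2}+3/(H\beta)\le m^{-8}.$$

*Operations.* The matrix $F$ has $O(s^2)$ columns. Evaluating step 1 by matrix-vector products, the server spends $O(ms^2)=O(m^{2-2\gamma})$ operations of its own per request. Forming the initial pencil and running the algorithm take $O(m^{5/2-2\gamma})=O(sm^{2-\gamma})$. Lemma 3 now contradicts the hypothesis.

Finally, $A$ is diagonal. Rescaling the coordinates makes it the identity, costs $O(n)$ per vector, and leaves $\kappa\le n^{30}$. ∎

**Theorem 4.** *Assume the OMv hypothesis. Let $p=1$, $\epsilon=1$, $T=n$ and $\kappa=n^{30}$, and allow both matrices to receive samples. For no $\gamma>0$ is there an algorithm of cost $O(n^{3-\gamma})$ on all sequences satisfying A1 and A3.*

**Proof.** Suppose that the cost is $O(n^{3-2\gamma})$ with $\gamma<1/4$. Put $n=2m$ and $s=\lfloor m^{1-\gamma}\rfloor$. Let $A_0=m^{-3}I$, and let $B_0$ be the matrix of $\mathcal Q$. The server keeps a matrix $F$ with orthonormal columns, and the exact product $MF$.

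On a request $v$, put $v'=v-FF^Tv$. If $v'=0$, the server answers exactly from $MF$. Otherwise it sets $q=v'/\|v'\|$, supplies $x=(q,0)$ with $y=0$, and reads the output $w=(u,z)$. It then supplies $y=(2q,0)$ with $x=0$. After answering, it names $q$ and appends it to $F$. These samples satisfy A1. They depend only on the requests, so A3 holds.

At the time $w$ is read, the vector $(q,Mq)$ has Rayleigh quotient at least 1. Therefore

$$(q^Tu)^2+\|F^Tu\|^2+m^{-3}\|w\|^2\ \ge\ \tfrac12\big(\mathcal Q(u,z)+4\|F^Tu\|^2\big).$$

By (14), $(q^Tu)^2\ge\mathcal Q(u,z)/3$. Scale $w$ so that $\|u\|=1$. Then $(q^Tu)^2\ge1/3$ and $\|z-Mu\|\le2/H$. The server answers

$$\hat v=FF^Tv+(v'^Tu)\,u,\qquad\hat z=(MF)F^Tv+(v'^Tu)\,z.$$

Here $\|v-\hat v\|^2\le2/3$ and $\|\hat z-M\hat v\|\le2/H$, so (13) holds.

The server spends $O(ms)=O(m^{2-\gamma})$ operations of its own per request. The algorithm uses $O(m^{3-2\gamma})=O(sm^{2-\gamma})$ in total. Lemma 3 again contradicts the hypothesis. ∎

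## 5. APPLICATIONS

We close with the consequences for three familiar problems. These are asymptotic statements. The hidden factors are large, and we report no experiments.

The upper bounds extend to a singular matrix $0\preceq A\preceq\kappa I$ whose $p^{th}$ largest eigenvalue is at least $1/\kappa$. Its $p^{th}$ generalized eigenvalue is then at least $\kappa^{-2}$. Adding $\epsilon\kappa^{-3}I/8$ to $A$ changes each Rayleigh quotient by at most $\epsilon\kappa^{-2}/8$, so the outputs are $O(\epsilon)$-solutions for $A$.

**Least squares and minor components.** For inputs $a_t$ and scalar targets $d_t$, take $y_t=(a_t,-d_t)$, and let $A$ project onto the last coordinate. For $w=(u,1)$, the value $w^TB_tw$ is the squared error of $u$, with $B_0$ representing initial data or regularization. The proof of Theorem 3 needs only a vector within a factor 2 of the minimum of this error. Under the OMv hypothesis, maintaining such a solution through $n$ insertions therefore costs $\tilde O(n^\omega)$ without feedback and at least $n^{5/2-o(1)}$ with feedback. Taking $A=I$ gives the same separation for the smallest right singular vector of a matrix that grows by rows.

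**Linear discriminant analysis.** Let $a_t\in\mathbb R^n$ be centered inputs from $g\le n$ classes, let $d_t$ be their class indicator vectors, and let $p\le g$. Take $y_t=(a_t,-d_t)$ and $B_0=I$. Put

$$S_m=I+\sum a_ta_t^T,\qquad S_d=I+\sum d_td_t^T,\qquad S_{ad}=\sum a_td_t^T,\qquad A=\operatorname{diag}(0,S_d).$$

Minimizing over the first block shows that $\mu_i=1-\nu_i$. Here $\nu_i$ is the $i^{th}$ generalized eigenvalue of the regularized between-class scatter $S_{ad}S_d^{-1}S_{ad}^T$ with respect to $S_m$. The same identity holds after projecting the inputs onto the upper block of $W$, so these features attain each value $1-\nu_i$ within a factor $1+O(\epsilon)$.

The matrix $S_d$ is diagonal. We may freeze it, and restart Algorithm 1 whenever one of its entries has grown by a factor $1+\epsilon$. There are $\tilde O(g)$ restarts. On a fixed sequence with $B_T\preceq\kappa I$, LDA features can thus be output after every sample at total cost $\tilde O(Tn^{\omega-1}+gn^\omega)$.

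**Interference cancellation.** Let $A$ be the signal correlation matrix and $B_t$ the sample interference correlation matrix, for real-valued data. For $p=1$, condition (3) says that the empirical signal-to-interference ratio is within a factor $1+\epsilon$ of its batch optimum. If $A$ is known and the interference ignores the receiver, all of the first $n$ weight vectors together cost as much as one batch solution, up to the factors hidden by $\tilde O$. Under the OMv hypothesis, interference that responds to the weights raises the worst-case cost to at least $n^{5/2-o(1)}$. If the signal correlation must also be accumulated from arbitrary samples, the classical cost of about $n^2$ per sample cannot be improved by any polynomial factor over these $n$ samples.
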